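# Fixed Order Scheduling with Release Times and Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ jobs with release times, processing times and deadlines, and identical machines that must all process their jobs in one given order, without preemption. The goal is to meet every deadline on as few machines as possible. We give a deterministic polynomial-time $O(\log^* \mathrm{OPT})$-approximation for arbitrary release times and an arbitrary order. The previously published bound is $O(\log n)$, stated for a common release time. Our ratio is constant if the order never puts a job behind one whose time window lies entirely later, as with orders by release time or by deadline. In contrast, every deterministic rule that assigns jobs without looking ahead, including first-fit, has ratio $\Omega(n^{1/3})$ once release times are allowed.

## 1. Introduction

In many scheduling problems the time constraints are given and the capacity is to be chosen. Each job $j$ has to run for $p_j$ time units between its release time $r_j$ and its deadline $d_j$, and one asks how many machines are needed. This problem is known as SRDM [1], and it contains bin packing. Randomized rounding [2] approximates it within $O(\log n/\log\log n)$. Chuzhoy et al. [3] obtained $O(\sqrt{\log n/\log\log n})$, and a recent preprint [4] improves this to a cube-root bound. For a common release time, Yu and Zhang [5] gave a 2-approximation.

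In a multi-server queue or a system with static priorities, the scheduler may choose the machine of a job but may not reorder the jobs on a machine. Bosman et al. [6] gave a constant-factor approximation for weighted completion time under such a *fixed order*, and Vijayalakshmi et al. [7] considered machine-dependent orders. The closest work to ours is by Berger, Rouhani and Schröder [8], who imposed a fixed order on SRDM with a common release time. They showed that first-fit is optimal for unit jobs and is a 2-approximation for monotone slacks or non-increasing deadlines. For arbitrary orders they derived an $O(\log n)$-approximation from set cover, and they asked whether other algorithms do better. Their set cover argument extends to release times, and we know of no better earlier bound for that case.

In this paper, we treat the full problem $P|r_j,p_j,d_j,\pi^*|m$, in which both the release times and the order $\pi^*$ are arbitrary. Call two jobs *inverted* if the one that comes later in the order has its deadline before the other is released. Let $q$ be the largest number of pairwise inverted jobs. Inverted jobs cannot share a machine, so $q\le \mathrm{OPT}$. Our main result is an $O(\log^* q)$-approximation. It needs no extra speed and no assumption on the processing times. We also show that greedy rules of the kind analysed in [8] cannot come close to this ratio.

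The algorithm rounds a fractional schedule. Without a fixed order, it would suffice to bound the number of jobs running at each time. With a fixed order, one has to bound the number of jobs met by each of exponentially many *staircases*, so the usual union bound is not available. We instead move the jobs in extreme positions into *corridors* that follow the fractional machines. The remaining jobs can be controlled by a sparse system of constraints.

We use several known tools: multiplicative weights [9], iterated rounding in the style of Beck and Fiala [10, 11], and grouping of consecutive fractional assignments [12]. The splitting of ranges in Section 3.3 is borrowed from range queries [13]. Nested windows, which drive our lower bound, were used for online machine minimization by Saha [14].

Section 2 gives the definitions and basic tools. Section 3 proves the lower bound, then the constant ratio for $q=1$, and then the general result. Section 4 lists what remains open. Three standard arguments are deferred to Appendix A.

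## 2. Preliminaries

The jobs $J=\{1,\dots,n\}$ are numbered in the fixed order. Job $j$ has non-negative integer data with $p_j>0$ and $r_j+p_j\le d_j$, and its *window* is $[r_j,d_j]$. A *placement* of $j$ is an interval $o=[s_o,e_o)$ of length $p_j$ inside this window. A schedule gives each job a placement and a machine. If $j<j'$ share a machine, then $j$ must end no later than $j'$ starts. The minimum number of machines is $\mathrm{OPT}$.

Jobs $j<j'$ are inverted if $d_{j'}<r_j$. The order is *consistent* if no two jobs are inverted, that is, if $q=1$. Orders by non-decreasing release times or by non-decreasing deadlines are consistent. So is every order when the jobs have a common release time or a common deadline. Logarithms are binary, $\log^*$ is taken to be at least 1, and all hidden constants are absolute.

A *curve* is a non-decreasing function $J\to\mathbb R$, and a *staircase* is a non-increasing one. A staircase $\theta$ *hits* a placement of job $j$, or a part of that placement, if it contains $\theta(j)$.

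**Lemma 1.** *A staircase hits at most one job of any machine. Conversely, suppose that some jobs have one placement each and no staircase hits more than $h$ of them. Then these jobs can be scheduled on $h$ machines in polynomial time.*

*Proof.* Write $j\prec j'$ if $j<j'$ and $e_j\le s_{j'}$. The chains of this partial order are the sets that can share a machine. A staircase hitting both $j$ and $j'$, with $j\prec j'$, would have $\theta(j)<\theta(j')$, which is impossible.

If $A$ is an antichain, let $\theta(j)=\max\{s_{j'}: j'\in A,\ j'\ge j\}$, with $\max\emptyset=0$. This staircase hits all of $A$, so $|A|\le h$. By Dilworth's theorem [15] the jobs split into $h$ chains, which can be found by bipartite matching. ∎

Our fractional schedule is a list of one-machine schedules, called *tracks*.

**Lemma 2.** *In polynomial time one can find a positive multiple $K$ of 8, an integer $m\le 8\,\mathrm{OPT}$, and $Km$ tracks such that every job lies on exactly $K$ tracks.*

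We fix these tracks. Each job then has $K$ placements, counted with multiplicity, and each placement gets *weight* $1/K$. Note that $q\le m$. By Lemma 1,

$$\text{every staircase hits placements of total weight at most } m. \tag{1}$$

For the rounding we give each job a set of weighted *choices*, and write $x(S)$ for the weight of a set $S$. A *budget* is a set $S$ of choices together with a positive capacity $u\ge x(S)$. The *cost* of a choice is the sum of $1/u$ over the budgets that contain it.

**Lemma 3.** *Suppose that each job under consideration has choices of total weight at least $1/4$, and that each choice has cost at most $\beta$. Then in polynomial time one can select one choice per job so that every budget of capacity $u$ contains at most $(4+2\beta)u$ selected choices.*

We always have $\beta=O(1)$, and the word *selected* always refers to this lemma.

## 3. Analysis of Approximation Factors

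We first show why the algorithm has to look ahead. An *online rule* receives the jobs in the fixed order and assigns each one irrevocably to a machine, without knowing the later jobs. First-fit and next-fit are online rules.

**Instance 1.** Fix a deterministic online rule and an integer $\mu\ge1$. An adversary keeps a window $[t,t+\ell]$ and a counter $h$. Initially $t=0$, $\ell=(\mu!)^{\mu^2}$ and $h=\mu$. In each round it issues $h$ jobs with this window and processing time $p=\ell/h$.

- ***Case (I):*** The rule puts them on $h$ different machines. The next window is $[t,t+p]$, and $h$ decreases by one.
- ***Case (II):*** Some machine receives two of them. The next window is $[t+p,t+2p]$, and $h$ is unchanged.

A machine of the rule is *blocked* if its last job ends no earlier than the current window does. The adversary stops once at least $\mu(\mu+1)/2$ machines are blocked.

**Theorem 1.** *For every deterministic online rule and every $\mu\ge1$, there is an instance with $n\le\mu^3$ and $\mathrm{OPT}\le\mu$ on which the rule opens at least $\mu(\mu+1)/2$ machines. Its jobs are ordered by non-decreasing release times.*

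*Proof.* The windows are nested. Hence release times never decrease, and a blocked machine stays blocked and takes no further job. Case (I) blocks $h$ new machines and Case (II) blocks at least one. The adversary therefore stops within $\mu^2$ rounds, and at the latest when $h$ reaches zero. In particular, all data are integers.

We maintain a schedule on $\mu$ machines in which $h$ machines are free from time $t$ on. In Case (I), all new jobs go on one of these machines. In Case (II), each of them runs one new job during $[t,t+p)$. In both cases the invariant holds for the next round. ∎

### 3.1. Guides and Corridors

The tracks define curves that divide time into parts of bounded weight.

**Lemma 4.** *One can compute a power of two $w_0$ and curves $y_0\le\dots\le y_M$, called guides, with $w_0\le M<\min\{16m,\,3qw_0\}$ and the following properties. Let $[A_j,B_j]$ be the range of indices $i$ for which $y_i(j)$ lies in the window of $j$, and call $[y_i(j),y_{i+1}(j))$ band $i$ of job $j$.*

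*(a) For all $i$ and $t$, the placements that contain time $t$ within band $i$ of their job weigh at most 2 in total.*

*(b) $[A_j,B_j]$ contains a multiple of $w_0$.*

*(c) The placements of $j$ that end outside $[y_{A_j}(j),y_{B_j}(j)]$ weigh less than $1/4$.*

*Proof.* The *load* of a track at $j$ is the end of its last job of index at most $j$, or 0 if there is none. For $i=1,\dots,8m$, the $(iK/8)$-th smallest load is a curve. We call these the *base curves*.

Inversion, directed along the fixed order, is transitive. Classifying each job by the longest inverted sequence that ends in it gives $q$ classes without inverted pairs. For a class $C$, the curve

$$c(j)=\max\{r_i: i\in C,\ i\le j\} \tag{2}$$

lies in the window of every $j\in C$. Let $w_0$ be the largest power of two not exceeding $8m/q$. Take the base curves and $w_0$ copies of each curve (2), and sort their values at every $j$. The results are curves, and they are our guides. The bounds on $M=8m+qw_0-1$ follow, and so does (b).

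For (a), consider the jobs whose band $i$ contains $t$. At each of them, exactly $i+1$ of the unsorted curves are at most $t$. By monotonicity, these are always the same curves. So the number of tracks with load at most $t$ varies by less than $K/8$ over these jobs. Each placement containing $t$ lowers this number by one. The placements of the first such job weigh at most 1, and those of the later ones weigh less than $1/8$ together.

For (c), take any $K/8$ placements of $j$. Their ends are the loads of $K/8$ different tracks. Some base curve therefore passes between the earliest and the latest of these ends, and hence through the window. It follows that fewer than $K/8$ placements end before $y_{A_j}(j)$, and fewer than $K/8$ end after $y_{B_j}(j)$. ∎

Given a parameter $\Delta$, a job is *concentrated* if some time lies in placements of this job of total weight at least $1/\Delta$. Otherwise it is *spread*.

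**Lemma 5.** *The concentrated jobs can be scheduled on $2\Delta m$ machines.*

*Proof.* Among the placements that contain such a time, use one with median start. Each of its points lies in at least half of these placements. A staircase that hits $h$ of the medians therefore hits weight at least $h/(2\Delta)$. Now apply (1) and Lemma 1. ∎

A placement of $j$ is *near* a time $t$ if its distance from $t$ is at most $12p_j$. It then contains one of the times $t+ip_j$ with $-13\le i\le12$. Thus

$$\text{the placements of a spread job near a given time weigh at most } 26/\Delta. \tag{3}$$

A *corridor* is a pair of curves $a\le b$. Job $j$ *fits* it if $[a(j),b(j)]$ lies in the window of $j$ and has length at least $12p_j$. A *piece* is a subinterval of a placement. If $j$ fits the corridor, we may *send* a piece $E\subseteq[a(j),b(j)]$ of a placement of $j$ to it. This creates a choice of weight $|E|/(Kp_j)$, which stands for running the whole job in the corridor. The *congestion* of the corridor is $1/K$ times the largest number of its pieces that contain a common time.

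**Lemma 6.** *For a corridor of congestion $\lambda$, there are budgets of cost at most 1 per choice such that the selected jobs can be placed with every staircase hitting $O(\lambda+1)$ of them.*

*Proof.* Let $g_j=b(j)-a(j)$. The middle third of $[a(j),b(j)]$ contains a dyadic interval $C_j$ of length greater than $g_j/12\ge p_j$. We call it the *cell* of $j$.

For a cell $C$ and $i\ge0$, let $S_{C,i}$ consist of the choices of the jobs with cell $C$ and $2^{-i-1}|C|<p_j\le2^{-i}|C|$. Give it capacity $x(S_{C,i})+1$. The pieces of these jobs lie within distance $12|C|$ of $C$, so their total length is at most $25\lambda K|C|$. The selected jobs with cell $C$ therefore have total processing time

$$O\Big(\sum_{i\ge0}\big(x(S_{C,i})+1\big)2^{-i}|C|\Big)=O\big((\lambda+1)|C|\big).$$

Next-fit packs them, in the fixed order, on $O(\lambda+1)$ machines that work only during $C$.

It remains to show that a staircase $\theta$ hits jobs of only $O(1)$ cells. If $j<j'$, $\theta(j)\in C_j$ and $\theta(j')\in C_{j'}$, then

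$$g_{j'}/3\le\theta(j')-a(j')\le\theta(j)-a(j)\le 2g_j/3,$$
$$g_j/3\le b(j)-\theta(j)\le b(j')-\theta(j')\le 2g_{j'}/3.$$

Also $0\le\theta(j)-\theta(j')\le g_j$. So these cells have comparable lengths, and their distances are at most a constant times that length. There are only $O(1)$ such dyadic intervals. ∎

### 3.2. Consistent Orders

For a consistent order, one corridor per band is enough.

**Theorem 2.** *For consistent orders, $P|r_j,p_j,d_j,\pi^*|m$ has a deterministic polynomial-time constant-factor approximation.*

*Proof.* Let $c$ be the curve (2) for $C=J$. Set $\Delta=312$ and schedule the concentrated jobs by Lemma 5.

For a spread job $j$, discard the placements described in Lemma 4(c) and those near $y_{A_j}(j)$, $y_{B_j}(j)$ or $c(j)$. By (3), weight at least $1/2$ remains, and the remaining placements lie in $[y_{A_j}(j),y_{B_j}(j)]$. Cut them at the guides, and send each piece in band $i$ to the corridor

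$$\big(\min\{c,y_i\},\ \max\{c,y_{i+1}\}\big).$$

The job fits, since this corridor lies in its window and reaches from the piece to $c(j)$. By Lemma 4(a), each of the $M$ corridors has congestion at most 2. Lemmas 3, 6 and 1 now give a schedule on $O(M)=O(\mathrm{OPT})$ machines. ∎

### 3.3. Iterated Logarithm for an Arbitrary Order of Jobs

In general no single curve passes through all windows, so a band has to feed many corridors. To compensate, we send only a little weight to most of them and leave the other placements where they are. The next lemma controls the ends of those placements.

**Lemma 7.** *Consider choices of weight $1/K$, each carrying a non-empty half-open interval. Suppose that each interval meets intervals of total weight at most $Q$, where $Q\ge2$. Then there are budgets of cost $O(1)$ per choice with the following property. For every time $z$, if the intervals containing $z$ weigh $x_z$, then $O(x_z+\log^2Q)$ of them are selected.*

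**Theorem 3.** *The problem $P|r_j,p_j,d_j,\pi^*|m$ has a deterministic polynomial-time $O(\log^*q)$-approximation. In particular, the ratio is $O(\log^*\mathrm{OPT})$.*

*Proof.* Starting from $w_0$, define

$$L_i=\lceil w_i^{1/6}\rceil,\qquad w_{i+1}=2^{L_i}w_i,$$

and let $k$ be the first index with $w_k>M$. The ratios $\rho_i=w_i/w_0$ satisfy $\rho_{i+1}\ge\rho_i2^{\rho_i^{1/6}}$. They at least double in every step, and beyond an absolute constant they satisfy $\rho_{i+2}\ge2^{\rho_i}$. Since $M<3qw_0$, we have $k=O(\log^*q)$.

**Splitting the windows.** Fix a job $j$. For each $i<k$ such that $[A_j,B_j]$ contains a multiple of $w_i$, cut this range at the smallest and the largest such multiple. By Lemma 4(b), this includes $i=0$. We obtain at most $2k+1$ ranges, of two kinds.

- The two outermost ranges are *edge ranges*. Each contains exactly one multiple of $w_0$, as an endpoint.
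- Every other range belongs to a *stage* $i<k$. Its endpoints are multiples of $w_i$, and it lies between two consecutive multiples of $w_{i+1}$.

The *anchor* of a range is its index divisible by the highest power of two, where 0 is divisible by every power.

Set $\Delta=104(4k+3)$. By Lemma 5, the concentrated jobs need $O(km)$ machines. For a spread job $j$, discard the placements described in Lemma 4(c). Also discard those near a time $y_i(j)$, where $i$ is an endpoint or an anchor of one of its ranges. By (3), weight at least $1/2$ remains. Each remaining placement lies between the two end guides of one range.

We will turn each remaining placement into choices of cost $O(1)$ that carry at least half of its weight. Lemma 3 can then be applied to all spread jobs at once. We show that any staircase $\theta$ hits $O(M)$ selected jobs from the edge ranges and $O(M)$ from each stage.

**Edge ranges.** As in Theorem 2, cut the placements at the guides, and send each piece to the corridor spanned by its band and the guide of its anchor. A band has only two possible anchors, namely the nearest multiples of $w_0$ on either side. So there are at most $2M$ corridors, each of congestion at most 2, and Lemma 6 gives the bound $O(M)$.

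**One stage.** Fix a stage and write $w$ and $L$ for its parameters, so that $w\le L^6\le64w$. From now on we consider only placements of this stage.

Call the union of the bands between $y_{iw}$ and $y_{(i+1)w}$ a *zone*. Each placement meets at most $2^L$ zones. Divide every zone into 16 *strips* of equal length. The strip boundaries are convex combinations of guides, so they are curves $c_0\le\dots\le c_N$, with $N\le16M/w$. Strip $b$ lies between $c_b$ and $c_{b+1}$. By Lemma 4(a),

$$\text{the placements containing a given time within a given zone or strip weigh at most } 2w. \tag{4}$$

A placement $o$ of job $j$ *crosses* $c_i$ if $s_o<c_i(j)<e_o$. If it crosses some curve, its *pivot* is the crossed index $i$ divisible by the highest power of two. If that power is $2^\ell$, we call $\ell$ the *level* of $i$. We have $\ell\le L+3$, because the range of $o$ lies between consecutive multiples of $2^Lw$. The placement crosses neither $c_{i-2^\ell}$ nor $c_{i+2^\ell}$, so it lies in the at most $2^{\ell+1}$ strips around its pivot. By (4),

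$$\text{the placements with pivot } i \text{ containing a given time weigh at most } 2^{\ell+2}w. \tag{5}$$

The *size class* of $o$ is the integer $\sigma$ with $2^\sigma\le p_j<2^{\sigma+1}$. Its *marker* is the smallest multiple of $2^\sigma$ in $o$. Placements with the same pivot, size class and marker form a *family*. They all contain the marker, so by (5) a family weighs at most $2^{L+5}w$.

In each family, *trim* the $L^3K$ placements that start first and the $L^3K$ that end last. A family with fewer placements is trimmed entirely. The other placements of the family are *kept*. Each kept placement becomes a choice of weight $1/K$, which stands for running the job exactly there.

The *hull* of a family is the union of its kept placements. It is empty or an interval containing the marker. A time in the hull that precedes the marker lies in all $L^3K$ placements that start first. Any other time in the hull lies in all $L^3K$ placements that end last. Together with (5), this shows that

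$$\text{a given time lies in the hulls of at most } 2^{\ell+2}w/L^3 \text{ families with pivot } i. \tag{6}$$

Now let $o$ be a placement of job $j$ that is trimmed or crosses no curve. Put $\delta=2^{-L-2}$. For every zone $Z$ that $o$ meets, we proceed as follows.

- ***Case (I):*** $Z$ has length at least $12p_j$. Send $o\cap Z$ to the corridor formed by the two boundaries of $Z$.
- ***Case (II):*** $Z$ is shorter. Delete from $o\cap Z$ the times within $\delta p_j$ of a boundary of $Z$. Send the rest to the corridor spanned by $Z$ and the guide of the anchor of the range of $o$. We use a separate corridor for each pair of a zone and an anchor.

The job fits in both cases. In Case (II), this is because $o$ is not near the guide of its anchor. The deleted length is at most $2^L\cdot2\delta p_j=p_j/2$, so at least half of the weight of $o$ survives.

**Claim 1.** *The staircase $\theta$ hits $O(M)$ selected jobs in the corridors of this stage.*

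*Proof.* Case (I) uses at most $M/w$ corridors, each of congestion at most $2w$ by (4). By Lemma 6, they contribute $O(M)$.

Consider Case (II). The anchor of a range containing $Z$ is the nearest multiple of $2^\ell w$ above or below $Z$, for some $\ell\le L+1$. Indeed, the range has length at most $2^Lw$, and one of any two consecutive multiples of $2^\ell w$ is divisible by $2^{\ell+1}w$. So there are $O(LM/w)$ corridors.

A placement that crosses no curve lies in a single strip, so its zone has length at least $16p_j$. Hence only trimmed placements fall under Case (II).

Let $a\le b$ be the boundaries of $Z$. Suppose that pieces of jobs $j\le j'$, sent from $Z$ under Case (II), both contain $t$. Then

$$\delta p_{j'}\le t-a(j')\le t-a(j)\le12p_j,\qquad \delta p_j\le b(j)-t\le b(j')-t\le12p_{j'}.$$

The pieces containing $t$ thus come from $O(L)$ size classes. Each size class has $O(1)$ possible markers, since the marker is within $2^{\sigma+1}$ of $t$. Each of the $O(L)$ levels has $O(1)$ possible pivots, since the placement meets one of the 16 strips of $Z$.

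So these pieces come from $O(L^2)$ families, each with trimmed weight at most $2L^3$. The congestion is $O(L^5)$, and Lemma 6 gives a total of $O(L^6M/w)=O(M)$. ∎

We turn to the kept placements.

**Claim 2.** *The staircase $\theta$ hits kept placements of $O(M/L^2)$ families.*

*Proof.* Suppose that $\theta$ hits placements $o$ and $o'$ of jobs $j\le j'$, both with pivot $i$. Then

$$s_o<c_i(j)\le c_i(j')<e_{o'}\qquad\text{and}\qquad s_{o'}\le\theta(j')\le\theta(j)<e_o.$$

So the hit placements with pivot $i$ intersect pairwise, and therefore share a time. There are at most $N/2^\ell$ pivots of level $\ell$. Summing (6) over all pivots gives at most $4(L+4)Nw/L^3=O(M/L^2)$ families. ∎

Let a kept placement $o$ of job $j$ cross exactly the curves $c_a,\dots,c_b$. It consists of a *lower tip* $[s_o,c_a(j))$, a *body* $[c_a(j),c_b(j))$ and an *upper tip* $[c_b(j),e_o)$.

**Claim 3.** *There are budgets of cost $O(1)$ per choice such that every staircase hits $O(M)$ selected bodies.*

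*Proof.* Split the strips $a,\dots,b-1$ of each body into $O(L)$ dyadic blocks of strip indices. For each block $D$, list the placements that use $D$ by job index. Cut the list into groups of $LK$ consecutive placements, the last one possibly smaller. Make each group a budget of capacity $L$. The cost per choice is $O(1)$.

Given $\theta$, the jobs $j$ for which $\theta(j)$ lies in a strip of $D$ form an interval of $J$. Their placements form a contiguous part $P_D$ of the list, so $O(x(P_D)+L)$ of them are selected. The sets $P_D$ partition the placements whose bodies are hit. By (1), they weigh at most $m$ in total. There are at most $2N$ blocks, which gives $O(m+NL)=O(M)$. ∎

**Claim 4.** *There are budgets of cost $O(1)$ per choice such that every staircase hits $O(M)$ selected tips.*

*Proof.* We treat the upper tips first. An upper tip in strip $b$ is *inner* if some kept placement of its family crosses $c_{b+1}$, and *outer* otherwise. The outer tips of a family all lie in the same strip, and we let them form one group. The inner tips in a strip, taken over all families, form another group.

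We show that Lemma 7 applies to every group with $Q=2^{O(L)}$. For an outer group this is immediate, because its family weighs at most $2^{L+5}w$.

Consider an inner tip $T$ of job $j$ in strip $b$, and a family $F$ with an inner tip in this strip that meets $T$. Some kept placement $\varphi$ of $F$, say of job $j'$, crosses $c_{b+1}$. It also crosses the pivot of $F$, which is at most $b$, so it crosses $c_b$.

- If $j'\ge j$, then $e_\varphi>c_{b+1}(j')\ge c_{b+1}(j)$, so $\varphi$ ends after $T$.
- If $j'<j$, then $s_\varphi<c_b(j')\le c_b(j)$, so $\varphi$ starts before $T$.

The hull of $F$ meets $T$ and contains $\varphi$. It therefore contains one of the two endpoints of $T$. The pivot of $F$ is within $2^{L+3}$ of $b$. By (6), and because $w\le L^6$, there are $2^{O(L)}$ such families. Each weighs $2^{O(L)}$, which proves the bound on $Q$. We take the budgets of Lemma 7 for every group.

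Now fix $\theta$ and a strip $b$. Let $j^*$ be the last job with a hit upper tip in this strip, and put $z_b=\theta(j^*)$. If the upper tip of a placement $o$ of job $j$ is hit in this strip, then

$$c_b(j)\le c_b(j^*)\le z_b\le\theta(j)<e_o.$$

So all hit upper tips in strip $b$ contain $z_b$.

Apply Lemma 7 at $z_b$ to each group in strip $b$ that has a hit tip. By (4), the terms $x_{z_b}$ add up to at most $2w$ per strip. Each group adds a further $O(L^2)$. There are at most $N$ inner groups, and by Claim 2 only $O(M/L^2)$ outer groups have a hit tip. The total is

$$O\big(Nw+NL^2+(M/L^2)\,L^2\big)=O(M).$$

Lower tips are symmetric. A lower tip in strip $b$ is inner if a kept placement of its family crosses $c_b$, and the common time $z_b$ is the value of $\theta$ at the first job with a hit lower tip in the strip. ∎

Each kept placement lies in the budgets of one body and two tips, so its cost is $O(1)$. By Claims 1, 3 and 4, a staircase hits $O(M)$ selected jobs per stage. Lemma 1 then schedules the spread jobs on $O(kM)$ machines. Together with the concentrated jobs, we use $O(km)=O(\mathrm{OPT}\cdot\log^*q)$ machines.

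There are polynomially many choices and non-empty budgets. All numbers have polynomially many bits, since $L\le w\le M$ in every stage. Hence the algorithm runs in polynomial time. ∎

## 4. Conclusion

We have shown that fixed order scheduling with arbitrary release times and deadlines can be approximated within $O(\log^*\mathrm{OPT})$, and within a constant for consistent orders. Deterministic online rules lose a factor $\Omega(n^{1/3})$, even when the jobs are ordered by release time. That lower bound relies on distinct release times, so it does not address the question about first-fit raised in [8].

We did not obtain a constant ratio for arbitrary orders, and the hidden constants are large. Each of the $O(\log^*q)$ stages pays for its own corridors and tips, and the threshold $\Delta$ grows with the number of stages. Whether both losses can be avoided is the main question left open.

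## A. Omitted Proofs

### A.1. Proof of Lemma 2

Let $K=8\lceil\log(n+1)\rceil$, and give each job the value $v_j=1$. Repeatedly find a one-machine schedule with at least half of the largest possible total value. Add it to the list of tracks, and halve the values of its jobs.

To find such a schedule, round the values down to multiples of $\max_jv_j/(2n)$. This loses at most half of the optimum, since every job is feasible alone. Then use the dynamic program of [8], extended to values and release times. For every prefix of $J$ and every rounded total value, it stores the earliest possible completion time. Job $j$ can be appended to a schedule ending at $t$ if $\max\{t,r_j\}+p_j\le d_j$, and the left-hand side is the new completion time.

Some machine of an optimal schedule holds a $1/\mathrm{OPT}$ fraction of the total value. Each round therefore multiplies the total by at most $1-1/(4\,\mathrm{OPT})$. After $8K\cdot\mathrm{OPT}$ rounds the total is at most $ne^{-2K}\le2^{-K}$, so every job lies on at least $K$ tracks. We stop as soon as every job does, delete surplus copies of jobs, and add empty tracks until the number of tracks is a multiple of $K$. ∎

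### A.2. Proof of Lemma 3

Scale the weights of each job so that they sum to 1. Every budget then has weight at most $4u$.

Suppose that $f>0$ weights are fractional. Call a budget *active* if it contains more than $2\beta u$ of them. The costs of the fractional choices sum to at most $\beta f$, so fewer than $f/2$ budgets are active. At most $f/2$ jobs have a fractional weight, since each such job has at least two.

Hence there is a non-zero change of the fractional weights that preserves the sums of all jobs and all active budgets. Move in this direction until some weight reaches 0 or 1, and repeat. The weight of a budget is unchanged while it is active, and it grows by at most $2\beta u$ afterwards. ∎

### A.3. Proof of Lemma 7

Sort all endpoints, putting right endpoints first in case of ties. Cut the sorted list into *runs* of $K$ endpoints. The *span* of an interval $I$ is the sequence of runs from that of its left endpoint to that of its right endpoint. Every endpoint listed between these two endpoints belongs to an interval that meets $I$. So the span has at most $2Q+2$ runs.

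Split each span into $O(\log Q)$ dyadic blocks of runs. For each block $D$, let $S_D$ be the set of choices that use it, and give $S_D$ capacity $x(S_D)+\log Q$. The cost per choice is $O(1)$.

Given $z$, let $R$ be the run of the last endpoint that is at most $z$. If there is no such endpoint, then no interval contains $z$. Otherwise, every interval containing $z$ has $R$ in its span. Conversely, an interval with $R$ in its span contains $z$ or has an endpoint in $R$, so these intervals weigh at most $x_z+1$. They are partitioned by the $O(\log Q)$ non-empty sets $S_D$ with $R\in D$. Adding the capacities of these sets gives $O(x_z+\log^2Q)$. ∎
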